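# A randomized criterion for the Gram–Schmidt algorithm with selective reorthogonalization, and the optimal worst-case reorthogonalization rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta_j$ be the angle between column $j$ of a matrix and the span of the preceding columns. We propose to reorthogonalize column $j$ in the modified Gram–Schmidt algorithm with a probability $p_j$ slightly above $\cos^2\theta_j$, and to multiply the correction by $1/p_j$. For every numerically nonsingular matrix fixed in advance, the computed vectors are then orthogonal to machine precision with probability $1-\delta$, up to a factor polynomial in the dimensions and in $1/\delta$. We prove a matching worst-case lower bound for all schemes that decide column by column and use a second sweep only to correct the current column. This bound concerns the extension of a small given basis, with sufficiently small unit round-off. If no column loses more than a factor $K>1$ of its norm, the optimal asymptotic fraction of reorthogonalized columns for these schemes is exactly $1-1/K^2$. Without randomization, or without over-relaxation, it is $1$. We also treat the classical Gram–Schmidt algorithm, and prove that the L-criterion of Giraud and Langou is robust for it.

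## Introduction

Consider a real $m\times n$ matrix $A=(a_1,\dots,a_n)$ of full column rank, $m\ge n\ge2$, and its factorization $A=QR$ with $r_{jj}>0$. The classical and modified Gram–Schmidt algorithms (CGS and MGS) obtain $q_j$ from $a_j$ by one sweep of projections against $q_1,\dots,q_{j-1}$. In floating-point arithmetic one sweep does not preserve orthogonality [3]. Two sweeps do, provided that $A$ is numerically nonsingular [9], but they double the cost. Selective reorthogonalization performs the second sweep for some of the columns only.

Algorithms 1 and 2 describe this process, with one addition: a sweep carries a weight $\omega$. The usual algorithms take $\omega_j\in\{0,1\}$.

**Algorithm 1** ($(h,w)=\mathrm{sweep}(x,\omega)$ at step $j$)

1. Set $x_0=x$.
2. For $k=1,\dots,j-1$, set $h_k=\omega\,q_k^Tx_{k-1}$ (MGS) or $h_k=\omega\,q_k^Tx_0$ (CGS), and $x_k=x_{k-1}-h_kq_k$.
3. Return $h$ and $w=x_{j-1}$.

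**Algorithm 2** (selective reorthogonalization). For $j=n_0+1,\dots,n$:

1. $(h,w)=\mathrm{sweep}(a_j,1)$.
2. Choose a weight $\omega_j$.
3. If $\omega_j\ne0$, then $(h',w')=\mathrm{sweep}(w,\omega_j)$. Otherwise $(h',w')=(0,w)$.
4. $r_{jj}=\|w'\|$, $\;q_j=w'/r_{jj}$, $\;(r_{1j},\dots,r_{j-1,j})^T=h+h'$.

The ordinary QR-factorization has $n_0=0$. As in updating, we also allow a *starting block* $A_0$ of $n_0$ columns with $\|I-A_0^TA_0\|\le mu$, where $u$ is the unit round-off. These columns are copied into $Q$, and the corresponding block of $R$ is the identity. We write $N$ for the number of second sweeps.

Two criteria for line 2 are well known. Let $\theta_j\in(0,\pi/2]$ be the angle between $a_j$ and the span of its predecessors, and put
$$K_j=\frac{\|a_j\|}{r_{jj}}=\frac1{\sin\theta_j},\qquad c_j=\frac{(r_{1j},\dots,r_{j-1,j})^T}{r_{jj}},\qquad\text{so that }\|c_j\|=\cot\theta_j .$$
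The K-criterion of Rutishauser [15] and of Daniel, Gragg, Kaufman, and Stewart [5] omits the second sweep when $K_j\le K$. It performed very well in the experiments of Hoffmann [12]. Giraud and Langou [8], however, found matrices on which it fails for $K$ as small as $1.05$. They introduced the L-criterion, which omits the second sweep when $\|c_j\|_1\le L<1$. They proved it robust for MGS and left the case of CGS open. Their work leaves a gap between an economical criterion, based on the 2-norm of $c_j$, and a robust one, based on its 1-norm.

Later work reduced the cost of orthogonality in other ways: by repairing the complete factor afterwards [7], by reorganizing the synchronizations [2], or by orthogonalizing in a sketched inner product [1]. Here we return to the question behind [8]: given the amount of cancellation in each column, how many second sweeps does a robust criterion need?

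We show that the worst-case answer is $\sum_j\cos^2\theta_j$, up to $o(n)$. In section 1 we introduce a randomized criterion, the P-criterion, which attains this number for MGS on every numerically nonsingular matrix fixed in advance (Theorem 1.1). It needs two norms and one coin toss per column. In section 2 we prove a matching lower bound for every implementation of line 2 that does not see future columns, whatever it computes or remembers (Theorem 2.1). This bound uses a small starting block and holds for sufficiently small $u$. In section 3 we show that both randomization and weights larger than one are necessary, and we state the resulting threshold (Theorem 3.2). Section 4 completes the picture for CGS.

Several ideas are borrowed. Performing an operation with probability $p$ and weight $1/p$ is the Russian roulette of Monte Carlo methods [10]. Ruhe [14] identified repeated sweeps with the Jacobi and Gauss–Seidel iterations, and in these terms $\omega>1$ is over-relaxation. Martingales are familiar in the analysis of stochastic rounding [4], although we make no statistical assumption on rounding errors. The use of volumes to study products of rotation-invariant random matrices follows Newman [13].

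We assume deterministic binary floating-point arithmetic, without underflow or overflow, in which every elementary operation and square root has relative error at most $u$. The computed factors are $\bar Q$ and $\bar R$; the vectors $h,w,h',w'$ always denote computed quantities. The symbol $\|\cdot\|$ is the 2-norm and $\|\cdot\|_F$ the Frobenius norm. We write $O(t)$ for a scalar, vector, or matrix whose Frobenius norm is at most a constant times $t$. This constant is absolute unless we say otherwise. Finally,
$$\eta=m\sqrt n\,u,\qquad \kappa=1/\sigma_{\min}\big(a_1/\|a_1\|,\dots,a_n/\|a_n\|\big),$$
so that $1\le\kappa\le\kappa_2(A)$.

## 1. Rounding error analysis of randomized reorthogonalization

### 1.1. Description of the P-criterion

Let $\chi=1$ for MGS and $\chi=2$ for CGS, and fix a margin $\gamma\in(0,1]$. After the first sweep we compute
$$p_j=\min\Big\{1,\ \gamma+\frac{\chi\|h\|^2}{\|w\|^2+\chi\|h\|^2}\Big\},\qquad \omega_j=\begin{cases}1/p_j&\text{with probability }p_j,\\ 0&\text{otherwise.}\end{cases}\tag{1.1}$$
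Here $p_j$ is the computed floating-point number, and each step uses a fresh coin toss. Multiplication by $\omega_j$ is carried out as division by $p_j$. In exact arithmetic the fraction in (1.1) equals
$$\pi_j=\cos^2\theta_j\quad\text{(MGS)},\qquad \pi_j=\frac{2\cos^2\theta_j}{1+\cos^2\theta_j}\quad\text{(CGS)}.$$

The reason for this choice is as follows. The error left by the first sweep is a combination, with coefficients $c_j$, of the errors in the earlier columns. These errors may be aligned, which is why the 1-norm appears in [8]. The second sweep multiplies the new error by about $1-\omega_j$, a factor of mean zero. The errors of different columns therefore become uncorrelated, and they combine according to the 2-norm.

### 1.2. Statement of the result and basic definitions

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1]$ and $\delta\in(0,1)$. Let $A$ be fixed independently of the coin tosses, and assume*
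$$C\gamma^{-6}\delta^{-1/2}\,mn^{7/2}u\,\kappa\le1.\tag{1.2}$$
*Then, with probability at least $1-\delta$, Algorithm 2 with MGS or CGS sweeps and the P-criterion runs to completion, and*
$$\|I-\bar Q^T\bar Q\|_F\le C\gamma^{-2}\delta^{-1/2}\,mn^2u,\tag{1.3}$$
$$N\le\sum_{j}\pi_j+2\gamma n+\sqrt{n/\delta},\tag{1.4}$$
$$\|(A-\bar Q\bar R)e_j\|\le C\eta\|a_j\|,\qquad j=1,\dots,n.\tag{1.5}$$

With $\gamma=n^{-1/2}$, the excess in (1.4) is $O(\sqrt{n/\delta})$ and all the factors remain polynomial.

As an example, take the counterexample matrices $B(n,\alpha)$ of [8], for which $c_j$ has $j-1$ entries equal to $-\alpha/\sqrt{j-1}$. In exact arithmetic the L-criterion reorthogonalizes every column with $j\ge1+\alpha^{-2}$. For MGS we have $\pi_j=\alpha^2/(1+\alpha^2)$, which is about $0.083$ when $\alpha=0.3$.

The rest of this section proves the theorem. All error bounds are homogeneous in the column being processed, so we take $\|a_j\|=1$ in the analysis. Let $U_j$ be the strictly upper triangular part of $\bar Q_j^T\bar Q_j$, where $\bar Q_j=(\bar q_1,\dots,\bar q_j)$. When discussing step $j$, we abbreviate $\bar Q_{j-1}$ and $U_{j-1}$ to $\bar Q$ and $U$. Normalization gives $\bar q_j=w'/\|w'\|+O(mu)$, and hence
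$$\bar Q^T\bar Q=I+U+U^T+O(\eta).$$
To treat both sweeps together, we set
$$\Lambda=U^T,\quad\Phi(U)=U\quad\text{(MGS)},\qquad\qquad\Lambda=0,\quad\Phi(U)=U+U^T\quad\text{(CGS)}.$$

### 1.3. Errors in a weighted sweep

**Lemma 1.2.** *Let $\omega\ge1$, and let $\omega(\|U\|_F+\eta)$ be smaller than a suitable absolute constant. If $(h,w)=\mathrm{sweep}(x,\omega)$ and $s=\|x\|+\|h\|$, then*
$$w=x-\bar Qh+O(\eta s),\tag{1.6}$$
$$h=\omega(\bar Q^Tx-\Lambda h)+O(\omega\eta s),\tag{1.7}$$
$$\bar Q^Tw=(1-\omega)\bar Q^Tx+(\omega\Lambda-U-U^T)h+O(\omega\eta s),\tag{1.8}$$
$$\|h\|=O\big(\omega\|\bar Q^Tx\|+\omega\eta\|x\|\big).\tag{1.9}$$

*Proof.* The hypothesis gives $\|\bar Q\|\le2$. The $k$th update commits an error $O(u)(\|x_{k-1}\|+|h_k|)$. Summing these errors, we obtain
$$\max_k\|x_k\|\le2s+O(nu)\big(\max_k\|x_k\|+s\big).$$
Since $nu\le\eta$ is small, $\|x_k\|=O(s)$ and
$$x_k=x-\sum_{i\le k}h_i\bar q_i+O(nus).$$
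This proves (1.6). Each inner product commits an error $O(mus)$, so $h_k/\omega=\bar q_k^Tx-(\Lambda h)_k+O(mus)$. This proves (1.7).

Multiplying (1.6) by $\bar Q^T$ gives $\bar Q^Tw=\bar Q^Tx-h-(U+U^T)h+O(\eta s)$. Substituting (1.7) for the isolated $h$ gives (1.8). Finally, the terms containing $h$ on the right of (1.7) have norm at most $\|h\|/2$, and (1.9) follows. ∎

### 1.4. Errors in one step

In sections 1.4–1.7, $\lambda$ is a number such that
$$\lambda\ge\sqrt n\,\eta,\qquad \tau:=\gamma^{-3}\kappa\lambda\le c_0,\tag{1.10}$$
where $c_0$ is a sufficiently small absolute constant. We choose $\lambda$ in section 1.8. A weight is called *admissible* if it belongs to $\{0\}\cup[1,2/\gamma]$.

**Lemma 1.3.** *Suppose that the steps before step $j$ were completed with admissible weights and that $\|U\|_F\le\lambda$. Then the first sweep of step $j$ satisfies*
$$\|w\|\ge\frac1{2\kappa},\qquad y_j:=\frac{\bar Q^Tw}{\|w\|}=\frac{-\Phi(U)h+O(\eta)}{\|w\|}.\tag{1.11}$$
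*If $\omega=\omega_j$ is also admissible, then step $j$ is completed, column $j$ of the residual of the factorization is $O(\eta)$, and*
$$\bar Q^T\bar q_j=(1-\omega)y_j+z_j,\qquad z_j=O\big(\eta/\gamma+\tau\|U\|_F+\omega(\omega-1)\|y_j\|^2\big).\tag{1.12}$$
*When $\omega=0$, we have $z_j=O(\eta)$.*

*Proof.* We use induction on $j$. The hypotheses hold at all earlier steps, so the earlier columns have residuals $O(\eta)$. Columns of the starting block have residual zero. By (1.10), Lemma 1.2 applies to every nonzero admissible weight.

For the first sweep it gives $\|h\|=O(1)$, $w=a_j-\bar Qh+O(\eta)$, and $\bar Q^Tw=-\Phi(U)h+O(\eta)$. Thus $(a_1,\dots,a_j)$ lies within $\|w\|+O(\sqrt n\,\eta)$ of a matrix whose columns belong to the range of $\bar Q$. That matrix has rank less than $j$, so
$$1/\kappa\le\|w\|+O(\sqrt n\,\eta).$$
With (1.10), this proves (1.11). In particular, $\|y_j\|=O(\kappa(\|U\|_F+\eta))$.

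If $\omega=0$, only the normalization remains, and the assertions follow. Let $\omega\ge1$. By (1.9),
$$\|h'\|/\|w\|=O\big(\omega(\|y_j\|+\eta)\big)=O\big(\gamma^{-1}\kappa(\|U\|_F+\eta)\big)=O(\tau).$$
Hence $\|h'\|\le\|w\|$, and (1.6) gives $w'=w-\bar Qh'+O(\eta\|w\|)$. This yields the residual bound. It also yields
$$\|w'\|/\|w\|=1+O\big(\omega(\|y_j\|+\eta)\big)\ge1/2,$$
so the step is completed.

In (1.8), the term containing $h'$ is $O(\omega\lambda\|h'\|)$. Therefore
$$\bar Q^Tw'/\|w\|=(1-\omega)y_j+O(\eta/\gamma+\tau\|U\|_F).$$
Dividing by $\|w'\|$ instead of $\|w\|$ adds $O(\omega(\omega-1)\|y_j\|(\|y_j\|+\eta))$. Since $\omega^2\|y_j\|=O(\tau)$, we obtain (1.12). ∎

### 1.5. Distance between the computed and the exact coefficients

The computed vector $h$ depends on the earlier coin tosses. To use the absence of correlation, we must replace it by a deterministic vector.

**Lemma 1.4.** *Under the first hypotheses of Lemma 1.3,*
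$$h=r_{jj}c_j+O(\kappa\lambda),\qquad\|w\|=r_{jj}+O(\kappa\lambda),\tag{1.13}$$
*where $r_{jj}=\sin\theta_j$ and $c_j$ belong to the exact factorization.*

*Proof.* Let $Q_{j-1}R_{j-1}$ be the exact factorization of the first $j-1$ columns, and put $S=\bar R_{j-1}R_{j-1}^{-1}$. This matrix is upper triangular with positive diagonal. The residual bounds give $\bar QS=Q_{j-1}+O(\kappa\lambda)$. Since $\bar Q^T\bar Q=I+O(\lambda)$, it follows that $\|S\|=O(1)$ and $S^TS=I+O(\kappa\lambda)$.

Sun's perturbation bound for the Cholesky factor [16], [11, Theorem 10.8], applied to the identity, states that
$$\varepsilon=\|S^TS-I\|_F<1\quad\Longrightarrow\quad\|S-I\|_F\le\frac{\varepsilon}{\sqrt2\,(1-\varepsilon)}.$$
Thus $\bar Q=Q_{j-1}+O(\kappa\lambda)$. Inserting this in (1.7) and (1.6) gives (1.13). ∎

It follows that the computed fraction in (1.1) is $\pi_j+O(\kappa\lambda)$. Since $\kappa\lambda\le c_0\gamma$,
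$$\min\{1,\pi_j+\gamma/2\}\le p_j\le\pi_j+2\gamma.\tag{1.14}$$
By induction, the P-criterion produces admissible weights as long as $\|U\|_F\le\lambda$.

Call column $j>n_0$ *mild* if $\pi_j+\gamma/2<1$. This property does not depend on the coin tosses. If the column is not mild, then $\omega_j=1$ by (1.14). If it is mild, then $\sin^2\theta_j\ge1-\pi_j>\gamma/2$. In that case (1.13) gives $1/\|w\|=O(\gamma^{-1/2})$ and $h/\|w\|=c_j+O(\kappa\lambda/\gamma)$, so that
$$y_j=-\Phi(U)c_j+O\big(\gamma^{-1/2}\eta+\gamma^{-1}\kappa\lambda\|U\|_F\big).\tag{1.15}$$
For a mild column we also have $\|y_j\|=O(\gamma^{-1/2}(\|U\|_F+\eta))$, so the last term in (1.12) is $O(\tau\|U\|_F+\eta)$. For the other columns that term vanishes. In both cases,
$$z_j=O(\eta/\gamma+\tau\|U\|_F).\tag{1.16}$$

### 1.6. Splitting of the loss of orthogonality

Let $\mathcal E_j$ be the event that $\bar q_1,\dots,\bar q_j$ have been produced and $\|U_j\|_F\le\lambda$. These events decrease with $j$, and $\mathcal E_0$ is the sure event. We define vectors $d_j$ and $z_j$ as follows.

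- For $j\le n_0$, put $d_j=0$ and $z_j=\bar Q_{j-1}^T\bar q_j=O(\eta)$.
- For $j>n_0$, on $\mathcal E_{j-1}$, put $d_j=(1-\omega_j)y_j$ and take $z_j$ from (1.12).
- For $j>n_0$, outside $\mathcal E_{j-1}$, put $d_j=z_j=0$.

Let $M$ and $Z$ be the strictly upper triangular matrices with columns $d_j$ and $z_j$, padded with zeros, and let $T=M+Z$. On $\mathcal E_{j-1}$, step $j$ is completed and $U_j$ is the leading $j\times j$ block of $T$. Considering the first index at which $\mathcal E_j$ fails, we see that the failure of $\mathcal E_n$ implies $\|T\|_F>\lambda$.

Write $\langle X\rangle=(\mathbb E\|X\|_F^2)^{1/2}$. The algorithm has finitely many possible runs, so all such quantities are finite. Put
$$\zeta=\eta/\gamma+\tau\langle T\rangle,\qquad \sigma=\max_j\,\max_{\|x\|=1}\langle x^Td_j\rangle,$$
where $x$ is deterministic. Then $\langle M\rangle\le n\sigma$, and (1.16) gives $\langle Z\rangle=O(\sqrt n\,\zeta)$.

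The event $\mathcal E_{j-1}$, the vector $y_j$, and the number $p_j$ are determined before coin $j$ is tossed. Given the past, $1-\omega_j$ has mean zero and variance $1/p_j-1$. Hence the $d_j$ are martingale differences.

If column $j$ is not mild, then $d_j=0$. If it is mild, (1.14) bounds this variance on $\mathcal E_{j-1}$ by the deterministic number $\nu_j=(\pi_j+\gamma/2)^{-1}-1$. Since $\chi\|c_j\|^2=\pi_j/(1-\pi_j)$, we have
$$\nu_j\le\frac2\gamma,\qquad \chi\nu_j\|c_j\|^2=\frac{\pi_j}{\pi_j+\gamma/2}\cdot\frac{1-\pi_j-\gamma/2}{1-\pi_j}\le1-\frac\gamma2.\tag{1.17}$$

### 1.7. Bound for the variance

Let $M_{j-1}$ be the leading block of $M$ of order $j-1$, and let $x,c\in\mathbb R^{j-1}$ be deterministic. Then
$$x^T\Phi(M_{j-1})c=\sum_k\sum_{i<k}\varphi_{ik}(d_k)_i,$$
where $\varphi_{ik}=x_ic_k$ for MGS and $\varphi_{ik}=x_ic_k+x_kc_i$ for CGS. The inner sums for different $k$ are uncorrelated, so the mean square is at most $\sigma^2\sum_{i<k}\varphi_{ik}^2$. Moreover,
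$$\sum_{i<k}\varphi_{ik}^2\le\begin{cases}\|x\|^2\|c\|^2&\text{(MGS)},\\ \|x\|^2\|c\|^2+(x^Tc)^2&\text{(CGS)}.\end{cases}\tag{1.18}$$
In both cases $\langle x^T\Phi(M_{j-1})c\rangle\le\sqrt\chi\,\sigma\|x\|\|c\|$.

Let column $j$ be mild and let $\|x\|=1$. Averaging first over coin $j$, we get
$$\langle x^Td_j\rangle\le\sqrt{\nu_j}\,\langle\mathbf 1_{\mathcal E_{j-1}}x^Ty_j\rangle.$$
We insert (1.15) with $U=M_{j-1}+Z_{j-1}$, apply the triangle inequality, and then drop the indicator. This gives
$$\langle x^Td_j\rangle\le\sqrt{\nu_j}\Big(\sqrt\chi\,\|c_j\|\sigma+2\|c_j\|\langle Z\rangle+O\big(\gamma^{-1/2}\eta+\gamma^{-1}\kappa\lambda\langle T\rangle\big)\Big).$$
By (1.17), the right-hand side is at most $(1-\gamma/4)\sigma+O(\sqrt n\,\zeta)$. Taking the maximum over $j$ and $x$ yields $\sigma=O(\sqrt n\,\zeta/\gamma)$. Consequently, for an absolute constant $C_1\ge1$,
$$\langle T\rangle\le C_1n^{3/2}\gamma^{-1}\big(\eta/\gamma+\tau\langle T\rangle\big).\tag{1.19}$$

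### 1.8. End of the proof

Choose $\lambda=4C_1\gamma^{-2}\delta^{-1/2}n^{3/2}\eta$. If $C$ is large enough, assumption (1.2) implies both (1.10) and $C_1n^{3/2}\tau/\gamma\le1/2$. Then (1.19) gives
$$\langle T\rangle\le2C_1\gamma^{-2}n^{3/2}\eta=\sqrt\delta\,\lambda/2.$$
By Markov's inequality, $\mathcal E_n$ fails with probability at most $\delta/4$. On $\mathcal E_n$ we have (1.3), and Lemma 1.3 gives (1.5).

The sum $\sum_{j>n_0}\mathbf 1_{\mathcal E_{j-1}}(\mathbf 1_{\omega_j\ne0}-p_j)$ has mean zero and variance at most $n/4$. It therefore exceeds $\sqrt{n/\delta}$ with probability at most $\delta/4$. On $\mathcal E_n$ it equals $N-\sum p_j$, so (1.4) follows from (1.14). Theorem 1.1 is proved. ∎

### 1.9. Detection of an unlucky run

The probability of returning a poorly orthogonal basis can be made exponentially small by a test of Freivalds type [6]. Let $\varepsilon$ be the right-hand side of (1.3). For $s$ independent random sign vectors $g$, check that
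$$\|\bar Q^T(\bar Qg)-g\|_\infty\le2\sqrt n\,\varepsilon.$$
Each check costs about $4mn$ operations. Its rounding error is $O(mnu)$ per component, which is at most $\varepsilon$ when $C$ is large enough.

A run satisfying (1.3) passes every check. Suppose instead that the entry $(i,k)$ of $I-\bar Q^T\bar Q$ exceeds $3\sqrt n\,\varepsilon$ in modulus. Then at least one of the two signs of $g_k$ makes the check fail, whatever the other signs are.

After a breakdown or a failed check, we repeat the factorization with all $\omega_j=1$, a case covered by Proposition 4.1. Under (1.2), this happens with probability at most $\delta$. With probability at least $1-2^{-s}$, all entries of the final $I-\bar Q^T\bar Q$ are at most $3\sqrt n\,\varepsilon$ in modulus.

## 2. Optimality of the number of reorthogonalizations

### 2.1. Statement of the lower bound

A *selective scheme* is any implementation of line 2 of Algorithm 2, with MGS or CGS sweeps. The real number $\omega_j$ may depend on $m,n,u$, on $a_1,\dots,a_j$, on everything computed so far, and on private random choices. We do not limit the work spent on the decision. We require only that $|\omega_j|\le\Omega$ for some $\Omega=\Omega(m,n)$ independent of $u$.

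**Theorem 2.1.** *Let $k\ge2$ be an integer, let $m\ge n>n_0=k^2+k^4$, and prescribe angles $\theta_j\in(0,\pi/2]$ for $n_0<j\le n$. There is a random floating-point matrix, with a starting block of $n_0$ columns and with these angles up to the rounding of its entries, for which the following holds. For every selective scheme, all sufficiently small $u$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|I-\bar Q^T\bar Q\|\ge\frac u2\exp\left(\frac1{2k^4}\Big(\sum_{j>n_0}\cos^2\theta_j-N-\frac{6n}{k\delta}\Big)\right).\tag{2.1}$$
*The condition number of the matrix is bounded independently of $u$.*

The probability refers to both the matrix and the scheme. The theorem holds in every arithmetic satisfying our model, so the rounding errors are not chosen by an adversary.

For fixed $\delta$ and $k=\lfloor n^{1/5}\rfloor$, inequality (2.1) shows that a loss of orthogonality of at most $n^{O(1)}u$ requires
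$$N\ge\sum_j\cos^2\theta_j-O(n^{4/5}\log n).$$

### 2.2. A family of test matrices

Let $1\le r\le n_0/2$. The starting block consists of the columns $a_j=e_j$, $j\le n_0$, except that
$$a_{r+i}=e_{r+i}+ue_i,\qquad i=1,\dots,r.$$
Its loss of orthogonality is at most $2u$. For $j>n_0$, the column $a_j$ is $e_j+c_j$ rounded to working precision, where $c_j$ is supported on the coordinates $r+1,\dots,j-1$ and $\|c_j\|=\cot\theta_j$.

These matrices are unit upper triangular with bounded entries, followed by zero rows if $m>n$. Their condition numbers are therefore bounded independently of $u$.

Define $X=(x_1,\dots,x_n)\in\mathbb R^{r\times n}$ as follows. Put $x_{r+i}=e_i$ for $i\le r$, put $x_j=0$ for the other $j\le n_0$, and put
$$x_j=-(1-\omega_j)\sum_{i<j}(c_j)_i\,x_i,\qquad j>n_0.\tag{2.2}$$

**Lemma 2.2.** *If $u$ is small enough in terms of $m,n,\Omega$, and the angles, then for every choice of the $c_j$ and of the weights the algorithm runs to completion, and*
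$$\|I-\bar Q^T\bar Q\|\ge u\|X\|/2.$$

*Proof.* In this proof the constants in $O(\cdot)$ may depend on $m,n,\Omega$, and the angles. Call the first $r$ components of a vector its *head*. We show by induction that, for $j>r$, we have $\bar q_j=e_j+O(u)$ and the head of $\bar q_j$ is $ux_j+O(u^2)$. This holds in the starting block.

Let $j>n_0$. The head of $a_j$ is zero and $\bar q_i=e_i$ for $i\le r$. Hence the first sweep gives $h_i=0$ exactly for $i\le r$. It gives $h_i=(c_j)_i+O(u)$ for $r<i<j$, and $w=e_j+O(u)$. All the terms accumulated in the head are $O(u)$, so their rounding errors are $O(u^2)$. The head of $w$ is thus
$$-u\sum_{i<j}(c_j)_i\,x_i+O(u^2).$$

In a second sweep all the coefficients are $O(u)$. The projections against $e_1,\dots,e_r$ multiply the head by $1-\omega_j$, up to $O(u^2)$. Each remaining projection changes the head by $O(u^2)$. Normalization divides by $1+O(u)$, which completes the induction.

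The block of $\bar Q^T\bar Q$ in rows $1,\dots,r$ and columns $r+1,\dots,n$ consists of these heads. Its norm is $u\|X\|+O(u^2)$, and $\|X\|\ge1$. ∎

### 2.3. Choice of the random columns

Take $r=k^2$, $\ell=k^4$, and $s_j=\max\{\sin^2\theta_j,1/k\}$. For each $j>n_0$, draw a uniform unit vector $g_j\in\mathbb R^\ell$ and a variable $b_j\in\{0,1\}$ with mean $s_j$. All these draws are independent.

We maintain a matrix $V_j\in\mathbb R^{n\times\ell}$ with orthonormal columns, supported on the coordinates $r+1,\dots,j$. Start from $V_{n_0}=(e_{r+1},\dots,e_{r+\ell})$ and set
$$c_j=-\cot\theta_j\,V_{j-1}g_j.$$
If $b_j=0$, let $V_j=V_{j-1}$. If $b_j=1$, let
$$V_j=V_{j-1}(I-g_jg_j^T)+(\sin\theta_j\,V_{j-1}g_j+\cos\theta_j\,e_j)\,g_j^T.$$
The columns remain orthonormal because $V_{j-1}^Te_j=0$. The variable $b_j$ affects only later columns of $A$. It is therefore independent of everything up to and including the choice of $\omega_j$.

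### 2.4. Growth of a determinant

Put $Y_j=XV_j$. This matrix involves only $x_1,\dots,x_j$, and $Y_{n_0}=(I_r,0)$. By (2.2), $x_j=(1-\omega_j)\cot\theta_j\,Y_{j-1}g_j$. Hence $Y_j=Y_{j-1}$ if $b_j=0$, while for $b_j=1$,
$$Y_j=Y_{j-1}\big(I+(t_j-1)g_jg_j^T\big),\qquad t_j=\sin\theta_j+(1-\omega_j)\frac{\cos^2\theta_j}{\sin\theta_j}.$$
Let $\beta_j$ be the squared length of the projection of $g_j$ onto the row space of $Y_{j-1}$. The determinant formula for a rank-one update gives
$$\det(Y_jY_j^T)=\det(Y_{j-1}Y_{j-1}^T)\,\big(1+b_j(t_j^2-1)\beta_j\big).\tag{2.3}$$

Almost surely $\beta_j<1$, so by induction every $Y_j$ has rank $r$. Given the past, $\beta_j$ therefore has the beta distribution with parameters $r/2$ and $(\ell-r)/2$, whatever the scheme has done. With $\mu=r/\ell$, the moments of this distribution give
$$\mathbb E\beta_j=\mu,\qquad \mathbb E|\beta_j-\mu|\le\mu\sqrt{2/r}=\frac{\sqrt2\,\mu}k,\qquad \mathbb E\frac{\beta_j^2}{1-\beta_j}=\mu\,\frac{r+2}{\ell-r-2}\le\frac{2.4\,\mu}{k^2}.\tag{2.4}$$

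If $\omega_j=0$, then $t_j^2=1/\sin^2\theta_j\ge1/s_j$. For every other weight, $t_j^2\ge0$. Thus
$$t_j^2-1\ge v_j:=\mathbf 1_{\omega_j=0}/s_j-1,\qquad v_j\ge-1,\qquad|v_j|\le1/s_j\le k.$$
The inequality $\log(1+x)\ge x-x^2/(1+x)$, valid for $x>-1$, now yields
$$\log\big(1+(t_j^2-1)\beta_j\big)\ge\mu(v_j-f_j),\qquad f_j:=\frac{|\beta_j-\mu|}{\mu s_j}+\frac{\beta_j^2}{\mu s_j^2(1-\beta_j)}.$$
We take logarithms in (2.3), sum over $j>n_0$, and use $\det(Y_nY_n^T)\le\|X\|^{2r}$. This gives
$$2\ell\log\|X\|\ge\sum s_jv_j+\sum(b_j-s_j)v_j-\sum b_jf_j.$$
The first sum equals $\sum(1-s_j)-N$, which is at least $\sum\cos^2\theta_j-n/k-N$. Hence
$$2\ell\log\|X\|\ge\sum\cos^2\theta_j-N-\Delta,\qquad\Delta:=\frac nk+\Big|\sum(b_j-s_j)v_j\Big|+\sum b_jf_j.\tag{2.5}$$

The terms $(b_j-s_j)v_j$ are martingale differences with variance at most $1/s_j\le k$. The middle term of $\Delta$ therefore has mean at most $\sqrt{nk}\le n/k$. By (2.4) and the independence of $b_j$ and $\beta_j$, we have $\mathbb E\,b_jf_j\le(\sqrt2+2.4)/k$. Thus $\mathbb E\Delta\le6n/k$.

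By Markov's inequality, $\Delta\le6n/(k\delta)$ with probability at least $1-\delta$. Inequality (2.5) and Lemma 2.2 then give (2.1). ∎

### 2.5. Role of the starting block

The starting block serves only to provide initial errors of size $u$. It can be removed if one admits every pattern of errors allowed by the rounding model, as a worst-case error analysis does.

To see this, drop the terms $ue_i$ and let the scheme process all the columns. Multiply the unrounded matrix on the left by an orthogonal matrix whose columns $i$ and $r+i$, for $i\le r$, equal $(1,1,1,1)^T/2$ and $(1,1,-1,-1)^T/2$ on the $i$th group of four coordinates. Let every operation be exact, except that the four divisions normalizing column $r+i$ have relative errors $u,u,-u,-u$.

Then $\bar q_{r+i}=a_{r+i}+ua_i$ whatever the scheme decides. The rest of the computation is a rotation of a run covered by Lemma 2.2, so (2.1) holds for this pattern of errors.

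## 3. Necessity of randomization and of over-relaxation

The P-criterion departs from the usual criteria in two ways. The next result shows that both are needed.

**Proposition 3.1.** *Fix $\theta\in(0,\pi/2)$, $m\ge n\ge3$, and a selective scheme, and let $u$ be sufficiently small. In each of the following cases there is a matrix of section 2.2, with $n_0=2$ and all prescribed angles equal to $\theta$, for which the stated bound holds.*

*(i) If the scheme is deterministic, then $\|I-\bar Q^T\bar Q\|\ge\frac u2(1/\sin\theta)^{\,n-2-N}$.*

*(ii) If the scheme always takes $\omega_j\le1$, then $\|I-\bar Q^T\bar Q\|\ge\frac u{2\sqrt n}(1+\cot\theta/\sqrt n)^{\,n-2-N}$ on every run.*

*Proof.* Take $r=1$, so that the $x_j$ are scalars with $x_1=0$ and $x_2=1$.

(i) Since the scheme is deterministic, the vector $x=(x_1,\dots,x_{j-1})^T$ is determined by the columns already chosen. Take $c_j=-\cot\theta\,x/\|x\|$. Then $x_j=(1-\omega_j)\cot\theta\,\|x\|$. Appending $x_j$ never decreases $\|x\|$, and it multiplies $\|x\|$ by $1/\sin\theta$ when $\omega_j=0$.

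(ii) As in the matrices $B(n,\alpha)$ of [8], take $c_j=-\cot\theta\,(e_2+\dots+e_{j-1})/\sqrt{j-2}$. Step $j$ multiplies the sum of the $x_i$ by $1+(1-\omega_j)\cot\theta/\sqrt{j-2}$. This factor is at least $1$, and at least $1+\cot\theta/\sqrt n$ when $\omega_j=0$. Moreover, $\|X\|\ge n^{-1/2}\sum_i x_i$.

Lemma 2.2 concludes both cases. ∎

Part (i) shows in particular that the K-criterion can amplify an initial loss of orthogonality exponentially for every $K>1$, in agreement with the expectation expressed in [8]. Its proof also applies to a randomized scheme if the columns may depend on the earlier coin tosses. Theorem 1.1 therefore needs some restriction on that dependence.

We can now state the threshold. Fix $K>1$. We say that a scheme *attains the rate $\rho$* if there is a polynomial $P$ with the following property, for all sufficiently large $n$, all $m\ge n$, and all precisions. On every fixed input, with or without a starting block, such that $\max_jK_j\le K$ and $P(m,n)u\kappa\le1$, the scheme achieves
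$$\|I-\bar Q^T\bar Q\|\le P(m,n)u\qquad\text{and}\qquad N\le\rho n$$
with probability at least $1/2$.

**Theorem 3.2.** *For selective schemes with MGS sweeps, the infimum of the attainable rates is $1-1/K^2$. For the deterministic schemes, and for the schemes with all $\omega_j\le1$, it is $1$.*

*Proof.* The condition $K_j\le K$ means $\cos^2\theta_j\le1-1/K^2$. Theorem 1.1, with $\delta=1/2$ and small $\gamma$, shows that every $\rho>1-1/K^2$ is attained.

Suppose that some $\rho<1-1/K^2$ is attained. Choose $\theta$ with $\rho<\cos^2\theta<1-1/K^2$, and $k$ with $24/k<(\cos^2\theta-\rho)/2$. Apply Theorem 2.1 with $m=n$, $\delta=1/4$, and all angles equal to $\theta$. For small $u$, its matrices satisfy the conditions in the definition above. The two events, of probabilities at least $1/2$ and $3/4$, must intersect. Hence
$$P(n,n)\ge\frac12\exp\Big(\frac{(\cos^2\theta-\rho)n/2-n_0}{2k^4}\Big),$$
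which is false for large $n$.

For the two restricted classes, take $\theta<\pi/2$ with $1/\sin\theta<K$. If $N\le\rho n$ with $\rho<1$, the factors multiplying $u$ in Proposition 3.1 grow faster than every polynomial. The rate $1$ is attained by full reorthogonalization (Proposition 4.1). ∎

For the customary value $K=\sqrt2$, the optimal rate is $1/2$. Apart from the margin $\gamma$, a column with $K_j=\sqrt2$ is treated by tossing a fair coin and applying either no correction or twice the usual one.

## 4. Two further results for CGS

### 4.1. Robustness of the L-criterion

Lemma 1.3 also answers the question raised in [8, section 4]. The point is to measure orthogonality entrywise.

**Proposition 4.1.** *There is an absolute constant $C$ with the following property. Let $0\le L<1$. Suppose that $\omega_j\in\{0,1\}$, and that $\omega_j=0$ only if the computed value of $\|h\|_1/\|w\|$ is at most $L$. If $Cmn^{5/2}u\kappa\le1-L$, then Algorithm 2 with CGS or MGS sweeps runs to completion, and*
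$$\|I-\bar Q^T\bar Q\|_F\le\frac{C\,mn^{3/2}u}{1-L}.$$

*Proof.* Put $\varepsilon=C_2\eta/(1-L)$, $\lambda=n\varepsilon$, and $\gamma=1$. We choose $C_2$ large, and then $C$ so large that $\kappa n^2\varepsilon$ is small. In particular, (1.10) holds. We show by induction that all entries of $U_j$ are at most $\varepsilon$ in modulus. This is true in the starting block, and it implies $\|U_j\|_F\le\lambda$.

If $\omega_j=1$, then by (1.12) the new column has norm $O(\eta+\kappa n^2\varepsilon^2)\le\varepsilon$.

If $\omega_j=0$, then $\|h\|_1/\|w\|\le L+O(\eta)$. Since $1\le\|w\|+2\|h\|+O(\eta)$, we also have $1/\|w\|=O(1)$. All entries of $\Phi(U)$ are at most $\varepsilon$ in modulus. Lemma 1.3 therefore gives
$$\|\bar Q^T\bar q_j\|_\infty\le L\varepsilon+O(\eta)\le\varepsilon.\qquad∎$$

For fixed $L$, the assumption and the conclusion have the same orders in $m$ and $n$ as those proved for MGS in [8].

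### 4.2. Recovery of the optimal rate

The factor $\chi=2$ comes from the term $(x^Tc)^2$ in (1.18). One further projection, costing $O(m)$ operations per column, removes it.

Perform the first CGS sweep as $h=\bar Q^Ta_j$, $v=\bar Qh$, $w=a_j-v$. If $h\ne0$, compute
$$t=\frac{v^Tw}{v^Tv},\qquad w^+=w-tv,\qquad h^+=(1+t)h,$$
and continue with $(h^+,w^+)$ in place of $(h,w)$.

**Proposition 4.2.** *For this variant of CGS, Theorem 1.1 holds with $\chi=1$ in (1.1) and $\pi_j=\cos^2\theta_j$. Theorems 2.1 and 3.2 hold as well.*

*Proof.* We work under the hypotheses of Lemma 1.3. Write $\Pi_c$ for the orthogonal projector onto $c^\perp$. The computed $v$ is $\bar Qh+O(\eta\|h\|)$. As before, $w=a_j-\bar Qh+O(\eta)$ and $\bar Q^Tw=-\Phi(U)h+O(\eta)$. Including rounding errors, we therefore have
$$v^Tw=-h^T\Phi(U)h+O(\eta\|h\|),\qquad v^Tv=(1+O(\lambda))\|h\|^2,\qquad\bar Q^Tv=h+O(\lambda\|h\|).$$
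Hence $th=-(I-\Pi_h)\Phi(U)h+O(\eta+\lambda\|U\|_F)$. It follows that $h^+-h$ and $w^+-w$ are $O(\lambda)$, and that
$$w^+=a_j-\bar Qh^++O(\eta),\qquad\bar Q^Tw^+=-\Pi_h\Phi(U)h+O(\eta+\lambda\|U\|_F).$$
The proofs of (1.12)–(1.14) and (1.16) are unchanged, because the bounds on $\|y_j\|$ that they use still hold.

The map $c\mapsto\Pi_c\Phi(U)c$ is positively homogeneous and continuous, and its derivative has 2-norm $O(\|U\|_F)$ away from the origin. It is thus Lipschitz with such a constant. Therefore (1.15) holds with leading term $-\Pi_{c_j}\Phi(U)c_j$. In section 1.7, the vector $x$ is then replaced by $\Pi_{c_j}x$. This vector is deterministic and orthogonal to $c_j$, so the second term in (1.18) vanishes. Theorem 1.1 follows with $\chi=1$.

In the setting and notation of Lemma 2.2, we have $th=O(u)$, and the head of $v$ is $O(u\|h\|)$. The extra projection changes $w$ by $O(u)$ and its head by $O(u^2)$. That lemma, and with it the lower bounds, remains valid. The case $\omega_j=1$ in the proof of Proposition 4.1 uses only (1.12), so the rate $1$ is still attained deterministically. ∎

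## Conclusion

The ratio of norms on which the K-criterion is based does determine how much reorthogonalization is needed in the worst case, provided that it is used to set a probability and a weight. On a fixed, numerically nonsingular matrix, about $\sum_j(1-1/K_j^2)$ randomized and over-relaxed second sweeps give orthogonality to machine precision, up to polynomial factors and with any prescribed probability. This holds for MGS, and for CGS with one additional projection per column. In the sense of Theorem 3.2, no selective scheme has a better worst-case rate, and a criterion of the usual kind must reorthogonalize almost every column.

These results have limits. The optimality is asymptotic and worst-case; on a particular matrix another criterion may need fewer sweeps. The lower bounds concern Algorithm 2, and do not cover methods that revise earlier vectors, as in [7], or that use stored information to alter later sweeps. Theorem 1.1 does not cover the Arnoldi process, where the next column depends on the computed vectors. Finally, the powers of $n$ and $1/\gamma$ in (1.2) have not been optimized, and we report no numerical experiments.
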